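# A Short Proof of Linear Convergence for a Distributed Optimization Algorithm over Unbalanced Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Gao and Mo, which combines row and column stochastic weights, local step sizes and a momentum term. The graph is fixed and strongly connected, the local gradients are Lipschitz continuous, and the average cost is strongly convex. We prove linear convergence, under an explicit smallness condition on the largest step size and the momentum parameter, by one estimate and one induction in the Euclidean norm. The proof needs no adapted norms, comparison matrix or Lyapunov function. The theorem of Gao and Mo is false as printed, as we show by two examples. Once its constants are corrected, its whole parameter range and its rate follow from our result.

**Keywords:** Distributed optimization · Gradient tracking · Uncoordinated step sizes · Unbalanced directed graph

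## 1 Introduction

In distributed optimization, $n$ agents minimize the average of their private costs by communicating with their neighbors. Early methods combined consensus with subgradient steps [1], and gradient tracking later gave exact convergence with constant step sizes [2, 3]. Linear rates were proved by a system of linear inequalities in [3] and by the small gain theorem in [4, 5]. The result of [5] allows different step sizes on an undirected graph, provided that they are close to each other. For doubly stochastic weights, a recent proof uses two coupled recursions in a specially constructed norm [6].

For unbalanced directed graphs, one row stochastic and one column stochastic matrix were used in [7, 8], and heavy-ball momentum was added in [9]. Gao and Mo [10] proposed a momentum term built from the disagreement between neighbors. The proofs in [7–10] share one plan. They construct a contracting norm for each weight matrix, derive coupled recursions for three or four errors, and bound the spectral radius of the resulting matrix. The simplest of them that we know is that of [7], which has equal step sizes and no momentum.

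We give a shorter proof for the algorithm of [10]. We follow the input $u_k=x_{k+1}-Ax_k$ of the consensus iteration, which contains both the gradient step and the momentum. The disagreement and the tracking error are explicit sums over the past, and they are controlled by the past inputs alone. They therefore need no recursions of their own, and a geometric bound on the inputs can be carried forward by induction. Lemmas 1 and 2 and Theorem 1 form the whole convergence proof. Corollary 1 gives an explicit parameter range, and Corollary 2 recovers the corrected range and rate of [10].

Several ideas are borrowed. Unrolling a consensus iteration is classical [1], and sums of norms of matrix powers serve as network constants in [11]. The effective step size $\eta$ below comes from [8, 9]. Our induction is an elementary form of the small gain argument of [4, 5], and it resembles the treatment of delayed gradients in [12, 13]. Our contribution is to arrange these ideas around $u_k$ so that one estimate suffices, with no loss in range or rate.

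Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\rho(\cdot)$ is the spectral radius. The all-ones vector is $1_n$, and $\otimes$ is the Kronecker product.

## 2 Graph Theory Preliminaries and Problem Description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. An edge $(j,i)$ means that agent $j$ can send to agent $i$, and every agent has a self-loop. Agent $i$ knows a differentiable function $f_i:\mathbb R^m\to\mathbb R$, and the common problem is

$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Each $\nabla f_i$ is $l_i$-Lipschitz. We write $\bar l=\max_i l_i$, and $l\le\bar l$ denotes a Lipschitz constant of $\nabla f$.

**Assumption 3.** $f$ is $\mu$-strongly convex for some $\mu>0$.

**Remark 1.** Problem (1) has a unique solution $x^*$, and $\mu\le l$. Assumption 3 holds in particular when every $f_i$ is $\mu$-strongly convex, which is the setting of [10].

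## 3 Algorithm Description

Let $\bar A=(a_{ij})$ be row stochastic and $\bar B=(b_{ij})$ column stochastic, with $a_{ij}$ and $b_{ij}$ positive exactly when $(j,i)\in\mathcal E$. Agent $i$ keeps an estimate $x_{i,k}$ and a tracker $s_{i,k}$ in $\mathbb R^m$, and uses a step size $\alpha_i\ge0$. We assume $\bar\alpha=\max_i\alpha_i>0$ and $\beta\ge0$.

Stack these vectors into $x_k,s_k\in\mathbb R^{mn}$, and let $\nabla F(x_k)$ be the stack of the gradients $\nabla f_i(x_{i,k})$. The map $\nabla F$ is $\bar l$-Lipschitz. Put $A=\bar A\otimes I_m$, $B=\bar B\otimes I_m$ and $D_\alpha=\operatorname{diag}(\alpha_i)\otimes I_m$. The algorithm of [10] is

$$x_{k+1}=Ax_k-D_\alpha s_k+\beta[Ax_k-x_k]_-,\tag{2a}$$

$$s_{k+1}=B\,[s_k+\nabla F(x_{k+1})-\nabla F(x_k)],\tag{2b}$$

where $x_0$ is arbitrary and $s_0=\nabla F(x_0)$. The symbol $[\cdot]_-$ is not defined in [10]. Our proofs use only $\|[v]_-\|\le\|v\|$, which holds for the componentwise negative part under either sign convention.

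## 4 Algorithm Convergence Analysis

The matrices $\bar A$ and $\bar B$ are primitive. By the Perron–Frobenius theorem [14, Chap. 8], there are positive probability vectors $\pi_r,\pi_c$ such that

$$A^t\to A_\infty=1_n\pi_r^T\otimes I_m,\qquad B^t\to B_\infty=\pi_c1_n^T\otimes I_m$$

at a geometric rate. In particular $AA_\infty=A_\infty A=A_\infty$, and likewise for $B$. Put $\mathbf x^*=1_n\otimes x^*$, $\Pi=\frac1n1_n1_n^T\otimes I_m$ and $\eta=n\sum_i\alpha_i\pi_{r,i}\pi_{c,i}>0$. Then

$$A_\infty D_\alpha B_\infty=\eta\Pi,\qquad \|\Pi\|=1,\qquad B_\infty\nabla F(\mathbf x^*)=0.\tag{3}$$

For $\lambda\in(0,1)$ define

$$c_1=\sum_{t\ge0}\frac{\|A^t-A_\infty\|}{\lambda^{t+1}},\qquad c_2=\sum_{t\ge0}\frac{\|A^{t+1}-A^t\|}{\lambda^{t+1}},\qquad c_3=\sum_{t\ge1}\frac{\|B^t-B_\infty\|}{\lambda^{t}},$$

and $\varepsilon=\beta c_2+\bar\alpha\bar l(1+c_2)c_3$. Call $\lambda$ *admissible* if the three sums are finite. Every $\lambda$ close enough to $1$ is admissible. Also $c_1\ge\|I-A_\infty\|\ge1$, because $I-A_\infty$ is a nonzero projection.

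The first lemma is the textbook contraction of a gradient step.

**Lemma 1.** If $0<\eta\le1/l$, then $\|z-\eta\nabla f(z)-x^*\|\le(1-\mu\eta)\|z-x^*\|$ for all $z\in\mathbb R^m$.

*Proof.* Let $v=z-x^*$ and $b=\nabla f(z)-\mu v$, so that $b^Tv\ge0$. The standard inequality $(\mu+l)\nabla f(z)^Tv\ge\mu l\|v\|^2+\|\nabla f(z)\|^2$ [15, Theorem 2.1.12] reads $\|b\|^2\le(l-\mu)b^Tv$. Hence $\eta\|b\|^2\le(1-\mu\eta)b^Tv$, and expanding the square gives $\|(1-\mu\eta)v-\eta b\|^2\le(1-\mu\eta)^2\|v\|^2$. ∎

Now let $y_k=A_\infty x_k$ and $u_k=x_{k+1}-Ax_k$, with the convention $u_{-1}=x_0$. For $k\ge0$, (2a) becomes

$$u_k=-D_\alpha B_\infty\nabla F(x_k)+w_k,\qquad w_k=\beta[Ax_k-x_k]_--D_\alpha\big(s_k-B_\infty\nabla F(x_k)\big).\tag{4}$$

Thus $w_k$ collects the momentum and the tracking error. The second lemma shows that it is small compared with the past inputs.

**Lemma 2.** Let $\lambda$ be admissible and $k\ge1$. Suppose that $\|\nabla F(x_1)\|\le\bar lC$ and that $\|u_j\|\le C\lambda^j$ for $-1\le j<k$. Then

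$$\|x_k-y_k\|\le c_1C\lambda^k,\qquad\|w_k\|\le\varepsilon C\lambda^k.$$

*Proof.* We have $x_j=\sum_{t=0}^jA^tu_{j-1-t}$. Multiplying by $I-A_\infty$ and by $A-I$ gives

$$\|x_j-y_j\|\le c_1C\lambda^j,\qquad\|Ax_j-x_j\|\le c_2C\lambda^j\qquad(0\le j\le k).\tag{5}$$

Let $d_0=\nabla F(x_1)$, and let $d_j=\nabla F(x_{j+1})-\nabla F(x_j)$ for $j\ge1$. Since $x_{j+1}-x_j=u_j+(Ax_j-x_j)$, the hypotheses and (5) give $\|d_j\|\le\bar l(1+c_2)C\lambda^j$ for $0\le j<k$.

By (2b), $s_1=Bd_0$ and $s_{j+1}=B(s_j+d_j)$ for $j\ge1$. Also $\nabla F(x_k)=d_0+\dots+d_{k-1}$. Therefore

$$\|s_k-B_\infty\nabla F(x_k)\|=\Big\|\sum_{t=1}^k(B^t-B_\infty)d_{k-t}\Big\|\le\bar l(1+c_2)c_3C\lambda^k.$$

Inserting this bound and (5) into (4) gives $\|w_k\|\le\varepsilon C\lambda^k$. ∎

## 5 Analysis of Convergence Results

**Theorem 1.** Let Assumptions 1–3 hold and let $\eta\le1/l$. Suppose that an admissible $\lambda\in(1-\mu\eta,1)$ satisfies

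$$\varepsilon+\bar\alpha\bar l\|B_\infty\|(c_1+R)\le1,\qquad\text{where}\quad R=\frac{\eta\bar lc_1+\varepsilon\|A_\infty\|}{\lambda-1+\mu\eta}.\tag{6}$$

Then, for every $x_0$, algorithm (2) satisfies $\|x_k-\mathbf x^*\|=O(\lambda^k)$.

*Proof.* We show by induction on $k\ge1$ that

$$\|u_j\|\le C\lambda^j\quad(-1\le j<k),\qquad\|y_k-\mathbf x^*\|\le RC\lambda^k.\tag{7}$$

Since $R>0$, we can choose $C$ so large that (7) holds for $k=1$ and $\|\nabla F(x_1)\|\le\bar lC$.

Assume (7) for some $k$. By Lemma 2,

$$\|x_k-\mathbf x^*\|\le(c_1+R)C\lambda^k.\tag{8}$$

Then (3), (4), Lemma 2 and (6) give

$$\|u_k\|\le\|w_k\|+\bar\alpha\bar l\|B_\infty\|\,\|x_k-\mathbf x^*\|\le C\lambda^k.$$

Next, $y_{k+1}=y_k+A_\infty u_k=y_k-\eta\Pi\nabla F(x_k)+A_\infty w_k$. The vector $y_k$ has the form $1_n\otimes z$, so $\Pi\nabla F(y_k)=1_n\otimes\nabla f(z)$. Lemma 1 therefore yields

$$\|y_{k+1}-\mathbf x^*\|\le(1-\mu\eta)\|y_k-\mathbf x^*\|+\eta\bar l\|x_k-y_k\|+\|A_\infty\|\,\|w_k\|.\tag{9}$$

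By (7), Lemma 2 and the definition of $R$, the right side is at most

$$\big[(1-\mu\eta)R+\eta\bar lc_1+\varepsilon\|A_\infty\|\big]C\lambda^k=RC\lambda^{k+1}.$$

This proves (7) for $k+1$. Hence (8) holds for all $k\ge1$. ∎

Condition (6) can be met whenever $\bar\alpha$ and $\beta$ are small, whatever the ratios between the step sizes and $\beta$.

**Corollary 1.** Let Assumptions 1–3 hold. Fix an admissible $\lambda_0$ and evaluate $c_1,c_2,c_3$ at $\lambda_0$. Put $\omega=n\min_i\pi_{r,i}\pi_{c,i}$ and $K=1+2\bar l\|A_\infty\|\|B_\infty\|/(\mu\omega)$. If

$$\beta c_2+\bar\alpha\bar l\big[\|B_\infty\|c_1+(1+c_2)c_3\big]\le\frac1K,\tag{10}$$

then $\|x_k-\mathbf x^*\|=O(\lambda^k)$ with $\lambda=\max\{\lambda_0,\,1-\mu\eta/2\}$.

*Proof.* Since $\omega\le1$ and $\|A_\infty\|,\|B_\infty\|\ge1$, we have $K\ge1+2\bar l/\mu$ and $K\ge\|A_\infty\|$. So (3) and (10) give $\eta l\le\bar\alpha\bar l\|B_\infty\|Kc_1\le1$.

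The sums $c_i$ do not increase with $\lambda$. Moreover $\lambda-1+\mu\eta\ge\mu\eta/2$ and $\eta\ge\omega\bar\alpha$. With $\varepsilon$ evaluated at $\lambda_0$, the left side of (6) is thus at most $K\varepsilon+(1+2\bar l/\mu)\bar\alpha\bar l\|B_\infty\|c_1$. This is at most $1$ by (10). ∎

The convergence proof is now complete. The rest of this section checks that nothing is lost in comparison with [10, Theorem 1].

That theorem is stated in terms of norms $\|\cdot\|_A,\|\cdot\|_B$ and constants $\sigma_A,\sigma_B\in(0,1)$ and $g,p,h,q>0$ such that, for all $v$,

$$\|(A-A_\infty)v\|_A\le\sigma_A\|v\|_A,\qquad\|v\|\le g\|v\|_A,\qquad\|v\|_A\le p\|v\|,$$

$$\|(B-B_\infty)v\|_B\le\sigma_B\|v\|_B,\qquad\|v\|\le h\|v\|_B,\qquad\|v\|_B\le q\|v\|.$$

For $\delta\in\mathbb R^4$ write $N(\delta)=\beta\delta_3+\bar\alpha h\delta_4+\bar\alpha\bar l\|B_\infty\|(g\delta_1+\delta_2)$. The $4\times4$ matrix $J$ of [10], after correction, is given by

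$$J\delta=\begin{pmatrix}\sigma_A\delta_1+p\|I-A_\infty\|N(\delta)\\ (1-\mu\eta)\delta_2+\bar\alpha n\pi_r^T\pi_c\,\bar lg\delta_1+\|A_\infty\|(\beta\delta_3+\bar\alpha h\delta_4)\\ (\sigma_A+\sigma_A^2)g\delta_1+\|I-A\|N(\delta)\\ \sigma_B\delta_4+\sigma_Bq\bar l\big(\|I-A\|g\delta_1+N(\delta)\big)\end{pmatrix}.\tag{11}$$

In terms of the coefficients $a_1,\dots,a_{18}$ of [10], the corrections are as follows.

- The coefficient $a_6$ is $\mu\eta/\bar\alpha$. This agrees with the printed value when the step sizes are equal.
- We have $a_3=p\|I-A_\infty\|$ and $a_8=h\|A_\infty\|$, and $a_5$ contains $\bar l$ in place of $l$. The first two rows then match [9, Lemmas 6 and 7].
- The rest are misprints. Read $p$ for $m$ in $a_1$, $B_\infty$ for $B$ in $a_1,a_2$, and $I-A$ for $I-A_\infty$ in $a_{10},\dots,a_{14}$. A factor $\bar l$ is missing from $a_{11}$.

The parameter range of [10] is obtained by imposing $\bar\alpha<1/(nl\pi_r^T\pi_c)$ and solving $J\delta<\delta$ for one particular positive $\delta$; see [10, Eqs. (13)–(16)]. The next corollary covers every choice of $\delta$.

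**Corollary 2.** Let Assumptions 1–3 hold, and let $\beta>0$ and $\bar\alpha<1/(nl\pi_r^T\pi_c)$. Suppose that the matrix (11) satisfies $J\delta<\delta$ for some positive $\delta$. Then $\rho(J)<1$, and the hypotheses of Theorem 1 hold with $\lambda=\rho(J)$. In particular, $\|x_k-\mathbf x^*\|=O(\rho(J)^k)$.

*Proof.* We have $\eta\le\bar\alpha n\pi_r^T\pi_c<1/l$, so all entries of $J$ are positive. The inequality $J\delta<\delta$ says that $J$ contracts a weighted maximum norm, so $\lambda=\rho(J)<1$. By Perron's theorem, we may replace $\delta$ by a positive vector with $J\delta=\lambda\delta$ and $N(\delta)=1$. The rows of (11) then show that $\lambda$ exceeds $\sigma_A$, $\sigma_B$ and $1-\mu\eta$.

Since $A^t-A_\infty=(A-A_\infty)^t(I-A_\infty)$, the first row gives

$$\|A^t-A_\infty\|\le gp\|I-A_\infty\|\sigma_A^t=g\delta_1(\lambda-\sigma_A)\sigma_A^t.\tag{12}$$

Hence $c_1\le g\delta_1$. Since $A^{t+1}-A^t=(A-I)(A^t-A_\infty)$, also $c_2\le\|I-A\|g\delta_1$.

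Alternatively, keep the term $t=0$ of $c_2$ and bound the others by (12) and the triangle inequality. By the third row,

$$\lambda c_2\le\|I-A\|+(\sigma_A+\sigma_A^2)g\delta_1=\lambda\delta_3.$$

For $t\ge1$ we have $\|B^t-B_\infty\|\le hq\sigma_B^t$, so $c_3\le hq\sigma_B/(\lambda-\sigma_B)$. The fourth row now gives $\bar l(1+c_2)c_3\le h\delta_4$.

Thus $\lambda$ is admissible and $\varepsilon\le\beta\delta_3+\bar\alpha h\delta_4$. The second row then gives $R\le\delta_2$. So the left side of (6) is at most $N(\delta)=1$. ∎

**Remark 2.** The statement in [10] also records its intermediate step $t_{k+1}\le Jt_k$. Here $t_k=(\|x_k-y_k\|_A,\|y_k-\mathbf x^*\|,\|x_k-Ax_k\|,\|e_k\|_B)^T$ and $e_k=s_k-B_\infty s_k$. Our proof does not need this step, but it holds for (11) when $\eta\le1/l$.

Indeed, (2b) gives $B_\infty s_k=B_\infty\nabla F(x_k)$. So (4) gives $\|w_k\|\le\beta\|x_k-Ax_k\|+\bar\alpha h\|e_k\|_B$ and $\|u_k\|\le N(t_k)$. The second row follows from (9). With $\tilde A=A-A_\infty$, the other rows follow by taking norms in

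$$\begin{aligned}x_{k+1}-y_{k+1}&=\tilde A(x_k-y_k)+(I-A_\infty)u_k,\\ (A-I)x_{k+1}&=(\tilde A^2-\tilde A)(x_k-y_k)+(A-I)u_k,\\ e_{k+1}&=(B-B_\infty)\big(e_k+\nabla F(x_{k+1})-\nabla F(x_k)\big),\end{aligned}$$

and using $x_{k+1}-x_k=(A-I)(x_k-y_k)+u_k$.

## 6 Numerical Examples

The examples below can be checked by hand. In each of them $n=2$, $m=1$ and $\mu=l=\bar l=1$. The first illustrates Theorem 1. The other two show that the printed statement of [10] must be corrected.

**Example 1.** Let $\bar A=\bar B^T=\begin{pmatrix}3/4&1/4\\1/2&1/2\end{pmatrix}$, $(\alpha_1,\alpha_2)=(0.1,0.05)$ and $\beta=0.05$. Then $\pi_r=\pi_c=(2/3,1/3)^T$ and $\eta=0.1$. Moreover $\|A_\infty\|=\|B_\infty\|=\sqrt{10}/3$, and $\|A^t-A_\infty\|=\|B^t-B_\infty\|=4^{-t}\sqrt{10}/3$.

At $\lambda=0.95$ we find $c_1<1.51$, $c_2<1.13$, $c_3<0.38$, $\varepsilon<0.14$ and $R<6$. The left side of (6) is below $0.94$, so the error is $O(0.95^k)$.

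**Example 2.** Let $f_i(x)=x^2/2$, let both weight matrices be doubly stochastic, and let $x_0=1_2$. Then $t_0=(0,\sqrt2,0,0)^T$. For small steps, the second entry of $t_1$ is $\sqrt2\,(1-(\alpha_1+\alpha_2)/2)$. The printed matrix bounds this entry by $\sqrt2\,(1-\bar\alpha)$, which is false whenever $\alpha_1\ne\alpha_2$.

**Example 3.** Let $f_i(x)=x^2/2$, $[v]_-=\min\{v,0\}$, $\alpha_1=\alpha_2=\alpha$, $\beta=0.1$, and

$$\bar A=\begin{pmatrix}0.02&0.98\\0.98&0.02\end{pmatrix},\qquad\bar B=\begin{pmatrix}0.75&0.25\\0.25&0.75\end{pmatrix}.$$

The norms $\|\cdot\|_A=10\|\cdot\|$ and $\|\cdot\|_B=\|\cdot\|$ meet the requirements of [10], with $\sigma_A=0.96$, $\sigma_B=0.5$, $p=10$, $g=0.1$ and $h=q=1$. We read the undefined symbol $a$ in the printed $\delta_2$ as $1$. As $\alpha\to0$, the four printed bounds on $\beta$ in [10, Eq. (12)] tend to about $0.106$, $0.930$, $0.5$ and $0.133$. So the printed range contains these parameters for all small $\alpha$.

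However, $\xi_k=x_{1,k}-x_{2,k}$ and $\zeta_k=s_{1,k}-s_{2,k}$ satisfy

$$\xi_{k+1}=-1.058\,\xi_k-\alpha\zeta_k,\qquad\zeta_{k+1}=\tfrac12(\zeta_k+\xi_{k+1}-\xi_k).$$

At $\alpha=0$ this linear system has the simple eigenvalue $-1.058$, and the initial value $\xi_0=\zeta_0=1$ has a nonzero component along its eigenvector. By continuity, the iteration diverges for all small $\alpha>0$.

## 7 Conclusion

We proved linear convergence of the algorithm of Gao and Mo on a fixed strongly connected graph, for Lipschitz local gradients, a strongly convex average cost, and step sizes and momentum satisfying an explicit bound. The proof bounds the momentum and the tracking error by the past inputs of the consensus iteration, and then closes one induction. It contains the corrected parameter range and rate of the original theorem.
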